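# The Length of Bounded-Step Descent in Separable Convex Integer Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

If an integer program with linear constraints and a separable convex objective has an optimal solution, then every strictly improving primal method terminates, even on an unbounded feasible set. We determine how the worst-case number of steps grows with the number $n$ of variables. If the method starts within distance $D$ of an optimum and changes each variable by at most $\Delta$ per step, it takes at most $(2nD\Delta)^{(5n)^{4n+2}}$ steps, whatever the objective and the constraint matrix. Conversely, for $D=\Delta=1$, suitable objectives and choices of improving steps give $2^{n^{(1/4-o(1))n}}$ steps. The worst case at unit distance and unit step size is therefore $2^{2^{\Theta(n\log n)}}$. This order is attained by cycle canceling, with adversarially chosen cycles, on planar networks with convex costs.

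## 1. Introduction

We consider integer programs of the form

$$
\min\ f(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad Ax=b,\quad x\ge 0,\quad x\text{ integer},\tag{1.1}
$$

with each $f_i$ convex. Meyer [10] reduced (1.1) to one linear program when $A$ is totally unimodular, $b$ is integer and bounds on the variables are known. For the unbounded case he proved a result that needs no assumption on $A$ [10, Theorem 5.3]: if (1.1) has an optimal solution, it has no infinite sequence of feasible points with strictly decreasing values. Every strictly improving method therefore stops. We ask how long it can take.

Some limit on the steps is necessary. In minimizing $Kx_1+x_2$, one may jump from $(1,0)$ to $(0,K-1)$ and then take $K-1$ further steps. Accordingly, a *$\Delta$-path* is a sequence of feasible points $x^0,\dots,x^T$ with

$$
\|x^{t+1}-x^t\|\le\Delta,\qquad f(x^{t+1})\le f(x^t).
$$

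It is *strict* if $f$ decreases at every step. (Norms are maximum norms, and logarithms are to base 2.) Let $L(n,D,\Delta)$ be the supremum of $T$ over all problems (1.1) in $n$ variables and all strict $\Delta$-paths that start within distance $D$ of an optimal solution. We will show that

$$
L(n,D,\Delta)\le(2nD\Delta)^{(5n)^{4n+2}},\qquad L(n,1,1)\ge 2^{\,n^{(1/4-o(1))n}}.\tag{1.2}
$$

Meyer's proof extracts monotone subsequences and is in essence an application of Dickson's lemma. The general quantitative forms of that lemma give bounds of Ackermann type in $n$ [4, 9]. Much smaller bounds are known for particular rules of choosing the step. These include minimum mean canceling [7], greedy and steepest augmentation [2, 5], and steepest descent for L-convex and discrete midpoint convex functions, where the iteration count is governed by the distance to an optimum [11, 12]. Arbitrary monotone paths have been studied for linear objectives on polytopes [1]. One might also try to replace $f$ by an equivalent function with small integer values, but this presupposes a bounding box and can require values exponential in its side [3]. We know of no earlier elementary upper bound, and no doubly exponential lower bound, for $L$.

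Two ideas below come from the theory of vector addition systems. Treating bounded quantities as a finite control is due to Rackoff [13], and reusing small counters to drive long loops is due to Lipton [8]. Their theorems concern shortest covering runs and do not apply to longest descents.

Section 2 restates the problem in terms of stacks of priced tokens. Sections 3 and 4 prove the two halves of (1.2). Section 5 shows that one exponential disappears if the objective is linear, or if $A$ is totally unimodular and each unit step is chosen by Meyer's linear program.

## 2. An Equivalent Stack Process

We use the following hypotheses:

(A) each $f_i$ is real-valued and convex on $[0,\infty)$, and $A$ and $b$ are real;

(B) $x^0,\dots,x^T$ is a $\Delta$-path, where $\Delta$ is a positive integer;

(C) (1.1) has an optimal solution $x^*$ with $\|x^0-x^*\|\le D$, where $D$ is a positive integer.

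A *stack* is a finite, possibly empty, sequence of *tokens* whose *prices* $p(\tau)$ are positive and nondecreasing from bottom to top. A *state* of a system of stacks specifies an initial segment of each stack. The tokens in this segment are *held*, their number is the *height*, and the last of them is the *top*. The *energy* of a state is the total price of its held tokens. A *walk* is a finite sequence of states. Its transitions are *moves*, and their number is its *length*.

Energy is a separable convex function of the heights, minimized at zero. The following lemma gives the converse reduction. Its first half is the usual proximity argument, as in [6].

**Lemma 2.1.** Under (A)–(C), there is a walk on $2n$ stacks whose energy at time $t$ is $f(x^t)$ plus a constant, whose heights change by at most $\Delta$ per move, and whose initial heights are at most
$$D'=D+n(n\Delta)^n+1.$$

*Proof.* Choose an integer $U$ such that $K=[0,U]^n$ contains $x^*$ and the path. Let $\tilde f_i$ interpolate $f_i$ linearly between consecutive integers, and let $\tilde f=\sum\tilde f_i$. Let $S\subseteq\ker A$ be the span of the steps $x^{t+1}-x^t$. Among the minimizers of $\tilde f$ on $(x^*+S)\cap K$, choose $z$ with $\sum_i|z_i-x_i^*|$ least.

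Every vector of $S$ is a sum of at most $n$ elementary vectors of $S$ (nonzero vectors of minimal support) that conform to it in sign [14]. Since $S$ is the row space of an integer matrix with entries bounded by $\Delta$, Cramer's rule scales each elementary vector to an integer vector of norm at most $(n\Delta)^n$. Write $z-x^*=\sum_j\lambda_jc_j$ with such integer vectors $c_j$ and with $\lambda_j>0$.

Suppose that some $\lambda_j\ge1$. Then $x^*+c_j$ and $z-c_j$ lie coordinatewise between $x^*$ and $z$, so separable convexity gives
$$\tilde f(x^*+c_j)+\tilde f(z-c_j)\le\tilde f(x^*)+\tilde f(z).$$
The point $x^*+c_j$ is feasible for (1.1). Hence $\tilde f(z-c_j)\le\tilde f(z)$, contrary to the choice of $z$. It follows that $\|z-x^*\|\le n(n\Delta)^n$.

By linear programming duality, there is a $y\perp S$ such that $z$ minimizes $\tilde f(x)-y^Tx$ on $K$. Thus $z_i$ minimizes $\tilde f_i(s)-y_is$ on $[0,U]$. So does $\lfloor z_i\rfloor$, because the breakpoints are integers. Let $h_i$ be this function minus its minimum value. Since $y^Tx^t$ is constant, $\sum_ih_i(x_i^t)$ differs from $f(x^t)$ by a constant.

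On each side of $\lfloor z_i\rfloor$, the successive outward increments of $h_i$ are nonnegative and nondecreasing. Discard the zero increments and use the others as the prices of a stack. At time $t$, the held tokens are the increments between $\lfloor z_i\rfloor$ and $x_i^t$. This walk has the stated properties. □

## 3. The Upper Bound

Fix a walk on $N$ stacks with nonincreasing energy, initial heights at most $D'$, and height changes at most $\Delta$. Put
$$B=N^2(D'+\Delta)+1.$$
Let $V_t$ be the set of tokens held at some time $s\le t$, and let $V_t(w)$ consist of those with price greater than $w$. For $w>0$ we also use the weighted count
$$\mu(w,t)=\sum_{\tau\in V_t}\min\{1,\ p(\tau)/w\},$$
which is nonincreasing in $w$. The first lemma shows that the expensive tokens control this count.

**Lemma 3.1.** $\mu(w,t)\le B\,(|V_t(w)|+1)^N$.

*Proof.* Let $\nu=|V_t(w)|$. Call a token heavy if its price exceeds $w$, and light otherwise. Up to time $t$, the set of held heavy tokens takes at most $(\nu+1)^N$ values.

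Let $\ell(s)$ be the total price of the light tokens held at time $s$, so that $\ell(0)\le ND'w$. If the heavy set at time $s$ also occurred at a time $s'<s$, then $\ell(s)\le\ell(s')$, because energy does not increase. In any case $\ell(s)\le\ell(s-1)+N\Delta w$. The running maximum of $\ell$ therefore rises at most $(\nu+1)^N$ times, and
$$\ell(s)\le N(D'+\Delta)(\nu+1)^Nw\qquad(s\le t).$$
The tokens of $V_t$ in any one stack are all held at one time. Summing over the stacks gives $\mu(w,t)\le\nu+N^2(D'+\Delta)(\nu+1)^N$. □

For $M\ge1$, call a token $\tau$ *$M$-exposed* if, at some time $t$, it is a top and $\mu(p(\tau),t)\le M$.

**Lemma 3.2.** At most $NM^{2N}$ tokens are $M$-exposed.

*Proof.* At each time $t$, list the tops in order of nonincreasing price, breaking ties by stack index. Those with $\mu(p(\tau),t)\le M$ form an initial part of the list, which we call the signature of $t$. We claim that any sequence $\sigma$ of tokens, possibly empty, is followed by at most $M^2$ different tokens in the signatures that begin with $\sigma$.

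Let $I$ be the set of times whose signature properly extends $\sigma$, and assume that it is nonempty. For $t\in I$, let $\tau_t$ be the token following $\sigma$, and let $R_t$ be the energy in the stacks not represented in $\sigma$. Since $\sigma$ fixes the heights of its own stacks, $R_t$ is nonincreasing on $I$. Every token counted in $R_t$ has price at most $p(\tau_t)$, so
$$p(\tau_t)\le R_t\le p(\tau_t)\,\mu(p(\tau_t),t)\le Mp(\tau_t).$$
Let $e$ be the last time in $I$. For every $t\in I$ we obtain
$$p(\tau_t)\ge R_t/M\ge R_e/M\ge p(\tau_e)/M.$$
Each $\tau_t$ lies in $V_e$ and thus contributes at least $1/M$ to $\mu(p(\tau_e),e)\le M$. This proves the claim.

Signatures have at most $N$ terms, so together they have at most $NM^{2N}$ nonempty initial parts. Every exposed token ends one of these. □

**Lemma 3.3.** Fewer than $B^{(5N^2)^N}$ tokens are ever held.

*Proof.* Let $\nu_k$ be the maximum of $|V_t(w)|$ over all $t$ and all $w\ge0$ for which $V_t(w)$ meets at most $k$ stacks. Then $\nu_0=0$, and $\nu_N$ is the number to be bounded. For $k\ge1$, fix such a pair $(w,t)$ and put $M=B(\nu_{k-1}+1)^N$.

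Let $\tau\in V_t(w)$ be first held at time $s$, and let $\tau'$ be the top of its stack at that time. The stack has never been higher, so it contains no token of $V_s(p(\tau'))$. Since $V_s(p(\tau'))\subseteq V_t(w)$, the set $V_s(p(\tau'))$ meets at most $k-1$ stacks. By Lemma 3.1, $\tau'$ is $M$-exposed.

Moreover, $\tau$ is among the highest $D'+\Delta$ tokens held in its stack at time $s$. Lemma 3.2 now gives
$$\nu_k+1\le(D'+\Delta)NM^{2N}+1\le B^{2N+1}(\nu_{k-1}+1)^{2N^2}.$$
By induction, $\nu_k+1\le B^{(5N^2)^k}$. □

**Theorem 3.4.** Under (A)–(C), $f$ takes at most
$$(2nD\Delta)^{(5n)^{4n+2}}$$
distinct values on the path. In particular, this number bounds $L(n,D,\Delta)$.

*Proof.* Apply Lemmas 2.1 and 3.3 with $N=2n$. The walk visits at most $B^{N(5N^2)^N}$ states. Here $B\le17n^3D(n\Delta)^n\le(2nD\Delta)^{n+4}$, and $(n+4)\,2n\,(20n^2)^{2n}\le(5n)^{4n+2}$. □

The theorem also covers arbitrarily long steps obtained by exact integer line search along integer directions of norm at most $\Delta$. By convexity, such a step can be subdivided into a $\Delta$-path. For totally unimodular $A$, this includes every rule for augmenting along circuits with exact line search, with $\Delta=1$.

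## 4. The Lower Bound

In this section all prices are integers, and a move changes each height by at most one. A move is *downhill* if it strictly lowers the energy, and *charged* otherwise. The *charge* of a walk is its number of charged moves. Heights can always be lowered at no charge.

We will construct long walks of small charge and remove the charge at the end. The first lemma lets a move of expensive tokens carry a charged move of cheap ones.

**Lemma 4.1.** Let $W_1,\dots,W_q$ be walks in disjoint systems $X_1,\dots,X_q$. Suppose that

(i) the prices in $X_g$ are multiples of an integer greater than the total price $\Pi_g$ of all tokens in $X_1,\dots,X_{g-1}$;

(ii) for $g<q$, the charge of $W_g$ is at most the length of $W_{g+1}$.

Then the union of the systems has a walk, starting from the initial states of the $W_g$, that is at least as long as $W_1$ and has charge at most that of $W_q$.

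*Proof.* Let $v$ be the charge of $W_q$. For $g=q,\dots,1$ we construct a walk $Z_g$ in $X_g\cup\dots\cup X_q$, at least as long as $W_g$, in which all but at most $v$ moves lower the energy by more than $\Pi_g$.

Take $Z_q=W_q$. To obtain $Z_g$, interleave $W_g$ and $Z_{g+1}$, making the $i$-th charged move of $W_g$ simultaneously with the $i$-th move of $Z_{g+1}$, and all other moves alone. This is possible by (ii). A downhill move of $W_g$ lowers the energy by more than $\Pi_g$, by (i). A charged move of $W_g$ raises it by at most $\Pi_{g+1}-\Pi_g$. Hence $Z_g$ has the required property. □

We next describe a system, called a *gear*, with a closed walk much longer than its charge. Fix positive integers $r$ and $P\le2^{r^2}$, and put
$$\delta_j=2^{(r+3)(P+1-j)}\quad(1\le j\le P+1),\qquad \varepsilon_j=4\delta_{j+1}=\delta_j/2^{r+1}\quad(1\le j\le P).$$
Choose any integers $\omega_0,\dots,\omega_r$ with $\omega_0\ge\delta_1$ and $\omega_{i+1}\ge2^r\omega_i$. Since $(2^r-1)(\omega_0+\dots+\omega_{i-1})\le\omega_i-\omega_0$, the $2^{r^2}$ numbers
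$$(2^r-1)\omega_r+\sum_{i<r}c_i\omega_i,\qquad c_i\in\{0,\dots,2^r-1\},$$
differ pairwise by at least $\omega_0$. Let $\beta_1<\dots<\beta_P$ be $P$ of them. Expanding the coefficients in binary gives
$$\beta_j=\sum_{h=1}^r2^{r-h}\sigma_{jh},$$
where each $\sigma_{jh}$ is a sum of distinct $\omega_i$, one of which is $\omega_r$. Define
$$p_{jh}=\sigma_{jh}+\sum_{g<h}p_{jg},\qquad p'_{jh}=p_{jh}+2^{h-1}\varepsilon_j.\tag{4.1}$$
Then
$$\sum_hp_{jh}=\beta_j,\qquad \sum_hp'_{jh}=\beta_j+\frac{\delta_j}2-\varepsilon_j,\qquad p'_{jh}=\sigma_{jh}+\varepsilon_j+\sum_{g<h}p'_{jg}.\tag{4.2}$$

The gear has the following $2r+4$ stacks, each sorted by price.

| Stacks | Tokens in each stack |
|---|---|
| two *supplies* | $2^{r+j-1}$ of price $\delta_j$, for $1\le j\le P+1$ |
| *banks* $i=0,\dots,r$ | $2^{r+P+1}$ of price $\omega_i$ |
| one *store* | $2^j$ of price $\beta_j+\delta_j/2$, for $1\le j\le P$ |
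| *counters* $h=1,\dots,r$ | one of price $p_{jh}$ and one of price $p'_{jh}$, for $1\le j\le P$ |

The index $j$ increases downward in the supplies. It increases upward in the store, because $\beta_{j+1}-\beta_j\ge\delta_1$. In the *home state*, the supplies and banks are full, and the store and counters are empty.

**Lemma 4.2.** The gear has a walk from its home state to itself of length at least $2^P$ and charge at most $v=4P^2+2^r$.

*Proof.* The walk has a loading phase and an unloading phase.

*Loading.* For $j=1,\dots,P$ in turn, first position each counter $h$ just below its token $p_{jh}$. This takes at most $2P$ moves. Regard these $r$ tokens as the bits of a binary number, with bit 1 least significant and a bit set when its token is held. Then repeat the following $2^j$ times.

(a) Count from $0$ to $2^r-1$, one move per increment. The increment that sets bit $h$ and clears the lower bits also removes bank tokens of total price $\sigma_{jh}$, at most one from each bank.

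(b) In one move, clear all bits and add a token of price $\beta_j+\delta_j/2$ to the store.

Each of these $2^{r+j}$ moves also removes one supply token of price $\delta_j$, which exactly exhausts those tokens. By (4.1) and (4.2), the energy falls by $\delta_j$ in each move of (a) and by $\delta_j/2$ in (b). The banks suffice, since $\sum_{j\le P}2^{r+j}<2^{r+P+1}$. After stage $P$, empty the supplies.

*Unloading.* For $j=P,\dots,1$ in turn, position each counter $h$ just below its token $p'_{jh}$, and use these tokens as the bits. Repeat the following $2^j$ times.

(c) In one move, remove a token of price $\beta_j+\delta_j/2$ from the store and set all bits.

(d) Count down to $0$. The decrement that clears bit $h$ and sets the lower bits also returns the bank tokens of total price $\sigma_{jh}$.

Each of these $2^{r+j}$ moves also adds a token of price $\delta_{j+1}$ to *both* supplies, which exactly restores those tokens. By (4.2), each move changes the energy by $-\varepsilon_j+2\delta_{j+1}<0$.

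The banks are now full and the store is empty. Restore the supply tokens of price $\delta_1$ in $2^r$ moves, and empty the counters. Only these $2^r$ moves and the $2P$ positionings can be charged. Loading stage $P$ alone has more than $2^P$ moves. □

A gear is useful only after its long stacks have been filled. We will fill them at most two at a time, using all the other stacks to do so. To this end, divide the gear into *layers*, in the following order:

- the two supplies;
- bank $0$, bank $1$, …, bank $r-1$, each a layer by itself;
- bank $r$, the store and the counters.

Apart from counters, a layer has at most two stacks, each with at most $2^{r+P+1}$ tokens. We may multiply all prices of the gear by a positive integer $\kappa$. The least price in the first layer is then $\kappa$, and the least price in the layer of bank $i$ is $\kappa\omega_i$. By choosing $\kappa,\omega_0,\dots,\omega_r$ in succession, we can therefore make each layer as expensive as we wish after the earlier layers have been fixed.

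A *$(k,u,d)$-tour* is a system of $k$ stacks together with a walk, from the empty state to the full state, of charge at most $u$ and length at least $d$.

**Lemma 4.3.** Suppose that a $(k,u,d)$-tour exists. Let $q,r,P,Q$ be positive integers, put $v=4P^2+2^r$, and assume that
$$q(2r+4)\le k+2,\qquad P\le2^{r^2},\qquad 2^{r+P+1}\le d,\qquad Qv\le2^P.$$
Then there is a $(k+2,\ 2(k+2)(u+2P)+v,\ Q^q)$-tour.

*Proof.* Assign $q$ gears to disjoint subsets of $k+2$ stacks. List their layers in order, beginning with those of gear 1. There are at most $k+2$ layers. For each layer, set aside two stacks that include its non-counter stacks, and assign a copy of the given tour to the other $k$.

Fix the prices of these items in the order
$$\text{layer }1,\ \text{copy }1,\ \text{layer }2,\ \text{copy }2,\ \dots\tag{4.3}$$
Multiply each copy by an integer greater than the total price of all earlier items. Choose each gear's factor $\kappa$ in the same way. Choose the $\omega_i$ so that every price in a layer exceeds all earlier prices. Each of the $k+2$ stacks is the concatenation, in the order (4.3), of the blocks of tokens assigned to it. Its prices are thus nondecreasing.

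*Filling.* Suppose that all items preceding some layer are full and that all other items are empty. Fill the counter blocks of the layer, if it has any, in at most $2P$ moves. The $k$ stacks of the associated copy now stand at the bottoms of their blocks in that copy. Run the tour there. With each move, also add a token to each non-counter block of the layer, until that block is full. There are enough moves, since $d\ge2^{r+P+1}$. The scaling of the copy keeps its downhill moves downhill. At the end, both the layer and the copy are full. Repeating this fills the whole system with charge at most $(k+2)(u+2P)$.

*Running the gears.* Lower the stacks until every gear is in its home state. Let $W_g$ consist of $Q^{q-g}$ repetitions of the closed walk of gear $g$. For $g<q$, its charge is at most $Q^{q-g}v\le Q^{q-g-1}2^P$, which is at most the length of $W_{g+1}$. Lemma 4.1 gives a walk of charge at most $v$ and length at least $Q^{q-1}2^P\ge Q^q$.

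Finally, empty the system and fill it again. □

**Lemma 4.4.** For all sufficiently large even $k$ there is a $(k,k^{3k},4^{P_k})$-tour, where $P_k=k^{(1/4-o(1))k}$.

*Proof.* Put $r_k=\lceil\sqrt{k\log k}\,\rceil$ and $q_k=\lfloor k/(2r_k+4)\rfloor$. Fix a large even $k_0$, and define
$$P_{k_0}=k_0,\qquad P_{k+2}=\lfloor q_k/4\rfloor P_k.$$
For $k\ge k_0$ we have $2\le\lfloor q_k/4\rfloor\le k$. Hence $P_k$ is even and $k\le P_k\le k^k\le2^{r_k^2}$. Since $k_0$ is large, we also have
$$r_k+1\le P_k,\qquad 4P_k^2+2^{r_k}\le2^{P_k/2}.$$

For $k=k_0$, filling a single stack of $4^{k_0}$ tokens gives the required tour. For the induction step, apply Lemma 4.3 with $q=q_k$, $r=r_k$, $P=P_k$ and $Q=2^{P_k/2}$. The new length is at least $2^{q_kP_k/2}\ge4^{P_{k+2}}$. The new charge is at most
$$2(k+2)(k^{3k}+2k^k)+4k^{2k}+2^k\le(k+2)^{3(k+2)}.$$
Finally, $\log\lfloor q_j/4\rfloor=(1/2-o(1))\log j$. Summing over even $j$ with $k_0\le j<k$ gives $\log P_k=(1/4-o(1))\,k\log k$. □

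**Theorem 4.5.** $L(n,1,1)\ge2^{\,n^{(1/4-o(1))n}}$. This holds already for problems with no equality constraints and with $0$ as the unique optimal solution. Consequently
$$(1/4-o(1))\,n\log n\ \le\ \log\log L(n,1,1)\ \le\ (4+o(1))\,n\log n.$$

*Proof.* Let $n$ be large. Let $k$ and $k'$ be the largest even integers not exceeding $n-n^{2/3}$ and $\sqrt n$, respectively, and put $m=\lceil3k'\log k'\rceil+1$. Then $k+k'+m\le n$.

Let $W_1$ and $W_2$ be the tours of Lemma 4.4 on $k$ and $k'$ stacks. Let $W_3$ count down in binary from $2^m-1$ to $0$, on $m$ one-token stacks with prices $1,2,\dots,2^{m-1}$. The charge of $W_3$ is zero. Also
$$k^{3k}\le4^{P_{k'}},\qquad (k')^{3k'}\le2^m-1.$$
After the prices are scaled, Lemma 4.1 gives a walk of charge zero and length at least $4^{P_k}$, with initial heights 0 or 1.

For integer $s$, let $f_i(s)$ be the total price of the first $s$ tokens of stack $i$. Interpolate linearly, and continue beyond the end of the stack with a large positive slope. Give any unused variable the cost $f_i(s)=s$ and the value zero. The walk is then a strict 1-path starting within distance 1 of the unique optimum $0$. The upper estimate follows from Theorem 3.4. □

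The same paths occur in network flow problems. Here *cycle canceling* means repeatedly choosing a simple residual cycle along which one unit of flow lowers the cost, and sending the best integer amount along it.

**Corollary 4.6.** For infinitely many $m$ there is a planar circulation problem with $m$ arcs, one of them capacitated, and convex arc costs, with the following properties. The zero flow is optimal, and some run of cycle canceling, started from one unit of flow on a single cycle, takes at least $2^{m^{(1/20-o(1))m}}$ iterations.

*Proof.* Take the path of Theorem 4.5. Add a coordinate $n+1$ of zero cost that alternates between 0 and 1.

Use nodes $z_0,\dots,z_{n+1}=z_0$, and nodes $v_i,w_i$ for $1\le i\le n+1$. For each $i$, introduce the zero-cost arcs $z_{i-1}v_i$, $z_{i-1}w_i$, $v_iz_i$, $w_iz_i$, and an arc $v_iw_i$ that carries $x_i$ at cost $f_i(x_i)$. Give $v_{n+1}w_{n+1}$ capacity 1. The network is planar and has $m=5n+5$ arcs.

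Passing from $z_{i-1}$ to $z_i$ through $v_i,w_i$, through $w_i,v_i$, or through $v_i$ alone changes $x_i$ by $+1$, $-1$ or $0$, respectively. All other arcs are used in the forward direction. Thus $x^0$ is realized by one unit on a cycle, and each step of the path is realized by a simple improving residual cycle. Coordinate $n+1$ limits the residual capacity of that cycle to 1, so one unit is the best amount to send. □

These lower bounds concern the number of variables. The objectives have very long descriptions, and no doubly exponential bound in the input length is asserted.

## 5. Linear Objectives and Linear Programming Steps

The construction needs both the nonlinearity of $f$ and the freedom to choose poor steps. The first point follows from a standard rounding argument.

**Theorem 5.1.** If (A)–(C) hold, the path is strict and $f$ is linear, then $T\le D(2n\Delta)^{O(n)}$.

*Proof.* In Lemma 2.1, each of the $N=2n$ stacks now has a single price. Hence the system consisting of $p_i\ge1$ for all $i$, and $p^Ta\le-1$ for every vector $a$ of height changes in the walk, is feasible. By Cramer's rule it has a vertex $p$ with entries at most $(N\Delta)^N$. The energy computed with these prices is nonnegative, starts at no more than $ND'(N\Delta)^N$, and falls by at least 1 per move. □

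Meyer observes that his column generation still terminates if only the breakpoints $x_i-1,x_i,x_i+1$ are retained [10, Section 5]. Each linear program then finds a best feasible point within distance 1 of the current one.

**Theorem 5.2.** Suppose that (A)–(C) hold with $\Delta=1$, that $A$ is totally unimodular, and that the path is strict. If each $x^{t+1}$ is a best feasible point within distance 1 of $x^t$, then $T\le D(n+1)^{2n}$.

*Proof.* By [10, Theorem 2.3], $x^*$ minimizes $\tilde f$ on $\{x\in K:Ax=b\}$. In the proof of Lemma 2.1 we may therefore take $S=\ker A$ and $z=x^*$. Put $E_t=\sum_ih_i(x_i^t)$.

For each $t<T$ we have $E_t>0$. Choose $i$ with $h_i(x_i^t)\ge E_t/n$, and say that the side of $x_i^*$ containing $x_i^t$ *leads* at time $t$. On this side, write $h(s)$ for the value of $h_i$ at distance $s$ from $x_i^*$. Put
$$s_t=|x_i^t-x_i^*|,\qquad p=h(s_t)-h(s_t-1)>0,\qquad \rho(E)=\max\{s:h(s)\le E/n\}.$$
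By total unimodularity, some $\{0,\pm1\}$-vector in $\ker A$ conforms in sign to $x^*-x^t$ and is nonzero in coordinate $i$. It is an admissible step, so $E_{t+1}\le E_t-p$. Now $\rho(E_t)\le s_t$, and $h$ has slope at most $p$ on $[0,s_t]$. Hence $\rho(E_{t+1})\le\rho(E_t)-1/n$.

For a fixed side, $\rho(E_t)$ is nonnegative and never increases. A side that first leads at time $t$ therefore leads at most $ns_t\le n(D+t)$ times. Let $0=t_1<\dots<t_J$ be the first leading times of the sides that ever lead, so that $J\le2n$, and put $t_{J+1}=T$. Then $t_{j+1}\le n\sum_{g\le j}(D+t_g)$. By induction, $D+t_{j+1}\le D(n+1)^j$. □

Separability cannot be dropped from Theorem 3.4, even in favor of a single term in two variables.

**Example.** Let $f(x_1,x_2)=(x_1-Kx_2)^2+x_2^2$, where $K$ is a positive integer. The sequence $(0,1),(1,1),\dots,(K,1)$ is a strict 1-path of length $K$. It starts at distance 1 from the optimum $(0,0)$.

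## 6. Conclusions

For separable convex integer programs that have an optimum, finite termination of bounded-step descent holds with an explicit bound. The bound depends only on the dimension, the step size and the initial distance to an optimum. At unit distance and unit step size, the worst case is $2^{2^{\Theta(n\log n)}}$, far below the general bounds from Dickson's lemma and a full exponential above the linear case. Total unimodularity alone does not lower this order, but it gives a singly exponential bound when combined with the best unit step. The constant multiplying $n\log n$ lies between $1/4$ and $4$, and we have not determined it. Nor have we tried to optimize the dependence on $D$ for fixed $n$.
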